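# Prophet inequalities for intersections of arbitrary constraints: merits of contention resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian online selection under the intersection of two arbitrary downward-closed constraints, where independent elements arrive in a fixed order. For bipartite matching, Gravin and Wang combine the constraints of the two sides by adding their prices. We ask whether guarantees can be combined when nothing else is known about the constraints.

For online contention resolution the answer is yes. Any two online schemes with selectabilities $c_1$ and $c_2$ yield a scheme for the intersection with selectability $c_1c_2/(1+\sqrt3)>c_1c_2/3$. Earlier combination theorems require greedy or monotone schemes. Our reduction is black-box and optimal up to the constant, which cannot be raised to $1$. Consequently, for a known arrival order, ex-ante competitive ratios are submultiplicative up to a factor $1+\sqrt3$.

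For the usual prophet benchmark the answer is no. We give a partition matroid and a second constraint on $n$ elements, with static-threshold prophet inequalities of ratios $2$ and $2+\varepsilon$, whose intersection has ratio $\Omega_\varepsilon(\log n/(\log\log n)^2)$ for every online algorithm.

## 1 Introduction

A prophet inequality compares a gambler, who sees independent random values one at a time, with a prophet, who sees them all in advance. If one value may be kept, the gambler can secure half of the prophet's expected reward [KS77], and a single threshold suffices [SC84]. Similar guarantees are now known when the selected set must satisfy a matroid, matching or knapsack constraint.

**Intersections.** Allocation problems usually impose several constraints at once. The basic example is bipartite matching, where each side of the graph imposes a partition matroid on the edges. Either side alone has competitive ratio $2$. Gravin and Wang [GW19] showed that charging an edge the sum of two static prices, one from each side, gives ratio $3$ for the intersection.

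Their proof, like the proofs for matroid intersections [KW12, KP26, MNV26], depends on the structure of both constraints. We ask whether any structure is needed.

> *If each of two constraints admits a good online algorithm, does their intersection admit one?*

**Two kinds of guarantees.** An algorithm can be compared with the prophet, or with the larger *ex-ante* benchmark, which imposes feasibility only in expectation. For a known arrival order, guarantees of the second kind are equivalent to *online contention resolution schemes* (OCRSs) [FSZ16, LS18]. An OCRS is $c$-selectable if it accepts each element of a random set with probability at least $c$.

Two schemes combine with selectability $c_1c_2$ if both are monotone [CVZ14] or greedy [FSZ16], because their decisions are then positively correlated. Many of the best known schemes come without such a guarantee. Examples are those obtained by duality [LS18], by best-fit packing [JMZ22], and by simulating a stationary distribution [ANN26]. Two general schemes may accept an element on disjoint events. The union bound gives $c_1+c_2-1$, which is already zero at $c_1=c_2=1/2$.

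**Our results.** We answer the question for both kinds of guarantees. Throughout, the arrival order is fixed independently of the realizations and of the algorithm's coins.

1. **Online schemes always combine.** Any $c_1$- and $c_2$-selectable OCRSs give a $c_1c_2/(1+\sqrt3)$-selectable OCRS for the intersection (Theorem 3.3). If the given schemes do not need to know the order, neither does ours. Selectability $c_1c_2/3$ is attained with $O(n^2\log(2n)/(c_1c_2))$ calls to them (Theorem 3.5). For a known order, ex-ante ratios $\alpha_1,\alpha_2$ give ratio $(1+\sqrt3)\alpha_1\alpha_2$ (Corollary 3.4).
2. **This is optimal up to the constant.** The product $c_1c_2$ cannot be exceeded in general, and sometimes it cannot be reached (Theorem 4.2).
3. **Many constraints.** If every element takes part in at most $k$ constraints, the product of their selectabilities is attainable up to a factor $28k^{3/2}$. This also holds when each arrival activates at most one of several elements (Theorem 3.7).
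4. **Offline schemes combine less well.** Two arbitrary offline schemes combine with a loss of $O(\Lambda)$ relative to the product, where $\Lambda=\ln(\mathrm e/(c_1c_2))$. A loss of $\Omega(\Lambda/\log\Lambda)$ is sometimes necessary (Theorems 3.8 and 4.2).
5. **Prophet inequalities do not combine.** A partition matroid and a constraint with ratio $2+\varepsilon$ can have an intersection with ratio $\Omega_\varepsilon(\log n/(\log\log n)^2)$ (Theorem 4.1).

Our algorithm runs both schemes on independent simulated inputs. It shows them a real element only when both are ready to accept it, and then only with a suitable probability. Each shared element correlates the two runs, possibly in a harmful direction. We prove that this correlation does not accumulate: the *maximal correlation* of the two entire histories never exceeds $\sqrt{c_1c_2}/2$. This forces events of probabilities $c_1$ and $c_2$ to overlap.

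### 1.1 Related Work

Kleinberg and Weinberg [KW12] proved ratio $2$ for a matroid and $4k-2$ for an intersection of $k$ matroids. The latter was recently improved to $k+1$ [KP26, MNV26], using additive prices defined by a fixed point, as in [GW19]. For bipartite matching, see also [EFGT20] and the $(3-\sqrt5)/2$-selectable scheme of [ANN26]. On these particular constraints, those results have better constants than our general theorem.

Arbitrary downward-closed constraints admit polylogarithmic ratios [Rub16] but no constant ratio [BIK07]. Our Theorem 4.1 embeds the hard instance of [BIK07]. Zhang and Zhang [ZZ26] study the analogue of our question for *unions* of constraints.

**Combining schemes.** The nearest results to ours are the combination theorems of Chekuri, Vondrák and Zenklusen [CVZ14] for monotone offline schemes and of Feldman, Svensson and Zenklusen [FSZ16] for greedy online schemes. A recent theorem for dynamic schemes also assumes monotonicity [FKLS26]. These results attain the exact product, and greedy schemes tolerate a stronger adversary than ours. We know of no earlier product bound for unrestricted schemes.

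**Techniques.** Attenuating acceptance probabilities to a common target follows [Ala14, EFGT20], and simulated elements are used, for example, in [ANN26]. Lemma 3.1 is an adaptive form of Witsenhausen's tensorization of maximal correlation [Wit75]. Lemma 3.6 is a fixed-order relative of the theorem of Schramm and Steif [SS10] that an algorithm which rarely reads any given input computes a noise-sensitive function. The offline bound uses reverse hypercontractivity [Bor82, MOS13]. We prove the versions that we need.

## 2 Preliminaries

Let $E$ be a set of $n$ elements. A *constraint* is a nonempty downward-closed family $\mathcal F\subseteq2^E$. We write $[y]^+=\max\{y,0\}$.

**Bayesian online selection problem.** The elements have independent nonnegative values $v_e$ with known distributions and finite means. They arrive in a fixed order $\sigma$. On seeing $v_e$, a policy irrevocably accepts or rejects $e$, keeping the accepted set in $\mathcal F$.

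**Approximation guarantees.** The prophet's value is $\mathrm{opt}=\mathbf E[\max_{S\in\mathcal F}v(S)]$. A *relaxation* is a compact convex set $P\subseteq[0,1]^E$ containing the indicator vectors of all feasible sets. Its ex-ante value is
$$\max_{x\in P}\sum_e x_e\,w_e(x_e),$$
where $w_e(x_e)$ is the mean of $v_e$ on its top $x_e$-quantile. Taking $x$ to be the prophet's selection probabilities shows that this value is at least $\mathrm{opt}$.

A constraint has *prophet ratio* $\alpha$ if, for all value distributions, some policy earns at least $\mathrm{opt}/\alpha$. The *ex-ante ratio* is defined in the same way.

**Contention resolution.** Fix $x\in(0,1]^E$; elements with $x_e=0$ can be deleted. Each element $e$ is *active* independently with probability $x_e$. A scheme selects a feasible set of active elements. It is *$c$-selectable* if
$$\Pr[e\text{ is selected}\mid e\text{ is active}]\ge c\qquad\text{for every }e.$$
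An offline scheme sees all activations at once. An OCRS sees them in the order $\sigma$ and decides immediately. It is *order-oblivious* if it has its guarantee for every fixed $\sigma$ without knowing $\sigma$ in advance.

The *history* of an OCRS consists of its entire random tape and the inputs received so far. The scheme is *open* to an arriving element $e$ if it would accept $e$ were $e$ active. This event is determined by the history before $e$. Thus $c$-selectability says that the scheme is open to each element with probability at least $c$.

**Lemma 2.1** ([FSZ16, LS18]). *For a known order, $(\mathcal F,P)$ has ex-ante ratio $\alpha$ if and only if every $x\in P$ has a $1/\alpha$-selectable OCRS.*

*Proof.* Given the schemes, take an optimal $x$ and call $e$ active when $v_e$ is in its top $x_e$-quantile, breaking ties at random. This earns at least $\sum_ex_ew_e(x_e)/\alpha$.

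Conversely, fix $x\in P$ and weights $u\ge0$. Give $e$ the value $u_e/x_e$ if it is active and $0$ otherwise. The ex-ante value is at least $\sum_eu_e$. So some deterministic scheme satisfies $\sum_eu_e\Pr[\text{open to }e]\ge\sum_eu_e/\alpha$. There are finitely many deterministic schemes, and the minimax theorem gives a mixture that is open to every element with probability at least $1/\alpha$. ∎

## 3 Online Algorithm

For $j=1,2$, let $\mathcal A_j$ be a $c_j$-selectable OCRS for $\mathcal F_j$, with $c_j>0$. Both schemes are for the same vector $x$ and the same order.

A *coupled policy* is specified by parameters $b_e\in[0,1]$. It starts the schemes with independent tapes and handles an arriving element $e$ as follows.

1. If both schemes are open to $e$, then with probability $b_e$ *share* $e$: give its true activation bit to both schemes, and accept $e$ if it is active.
2. If $e$ is not shared, reject it and give each scheme its own fresh $\mathrm{Bernoulli}(x_e)$ bit.

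Every accepted element is accepted by both schemes, so the output lies in $\mathcal F_1\cap\mathcal F_2$. Conditional on both histories, each scheme's next input is $\mathrm{Bernoulli}(x_e)$. Hence each scheme, viewed alone, has its usual distribution.

### 3.1 Analysis of coupled policies

Consider the arrival of $e$. Let $H_j$ be the history of $\mathcal A_j$, and let $O_j$ indicate that it is open to $e$. Put
$$J_e=\mathbf E[O_1O_2],\qquad g_e=\sqrt{\mathbf E[O_1]\,\mathbf E[O_2]}\ \ge\ \sqrt{c_1c_2}.$$
An active $e$ is accepted with probability $b_eJ_e$, so we need a lower bound on $J_e$.

We say that the histories have *correlation at most $\rho$* if
$$|\mathrm{Cov}(\varphi_1(H_1),\varphi_2(H_2))|\le\rho\sqrt{\mathrm{Var}\,\varphi_1\cdot\mathrm{Var}\,\varphi_2}$$
for all square-integrable $\varphi_1,\varphi_2$. The effect of sharing $e$ is governed by
$$\lambda_e=\sup\big\{|\mathbf E[O_1O_2\,d_1(H_1)d_2(H_2)]|:\ \mathbf E[d_1^2]\le1,\ \mathbf E[d_2^2]\le1\big\}.$$

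**Lemma 3.1.** *If the histories have correlation at most $\rho$ before $e$, and $b_e\lambda_e\le\rho$, then they have correlation at most $\rho$ after $e$.*

*Proof.* Let $X_j$ be the bit given to $\mathcal A_j$, and let $s=x_e(1-x_e)$. Every function of the new history can be written as
$$\varphi_j=m_j(H_j)+d_j(H_j)(X_j-x_e).$$
Given $(H_1,H_2)$, each $X_j-x_e$ has mean zero and variance $s$, and their product has mean $s\,b_eO_1O_2$. Therefore
$$\mathrm{Var}\,\varphi_j=\mathrm{Var}\,m_j+s\,\mathbf E[d_j^2],$$
$$\mathrm{Cov}(\varphi_1,\varphi_2)=\mathrm{Cov}(m_1,m_2)+s\,b_e\mathbf E[O_1O_2d_1d_2].$$
By the two assumptions, the last expression has absolute value at most
$$\rho\Big(\sqrt{\mathrm{Var}\,m_1\cdot\mathrm{Var}\,m_2}+\sqrt{s\,\mathbf E[d_1^2]\cdot s\,\mathbf E[d_2^2]}\Big).$$
The Cauchy–Schwarz inequality bounds this by $\rho\sqrt{\mathrm{Var}\,\varphi_1\cdot\mathrm{Var}\,\varphi_2}$. ∎

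The next lemma closes the loop: small correlation makes $J_e$ large and $\lambda_e$ small. Let $\theta=(1+\sqrt3)/2$, so that $(1+\theta)^2=3\theta^2$.

**Lemma 3.2.** *If the histories before $e$ have correlation at most $g_e/2$, then*
$$J_e\ge g_e^2/2\qquad\text{and}\qquad\lambda_e\le\theta J_e/g_e.$$

*Proof.* Write $g=g_e$. Since $\mathrm{Var}\,O_j\le\mathbf E[O_j]$, we have $J_e=g^2+\mathrm{Cov}(O_1,O_2)\ge g^2/2$.

Let $L_j$ be the Hilbert space of square-integrable functions of $H_j$ that vanish when $O_j=0$. It contains the unit vector $o_j=O_j/\sqrt{\mathbf E[O_j]}$, and $\mathbf E[o_1o_2]=J_e/g$. For $u\in L_1$ and $v\in L_2$,
$$\mathbf E[uv]=g\langle u,o_1\rangle\langle v,o_2\rangle+\mathrm{Cov}(u,v),\qquad|\mathrm{Cov}(u,v)|\le\tfrac g2\|u\|\|v\|.\tag{1}$$
As we may replace $u$ by $-u$, it suffices to prove $\mathbf E[uv]\le\theta\,\mathbf E[o_1o_2]$ for unit vectors $u,v$.

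Write $u=\alpha o_1+\alpha'u'$ and $v=\beta o_2+\beta'v'$, where $u'\perp o_1$ and $v'\perp o_2$ are unit vectors and $\alpha',\beta'\ge0$. If $\alpha'$ or $\beta'$ is zero, the corresponding term is omitted. Put $z=\alpha\beta$. By (1),
$$\mathbf E[uv]-\theta\,\mathbf E[o_1o_2]=g(z-\theta)+\big(\mathrm{Cov}(u,v)-\theta\,\mathrm{Cov}(o_1,o_2)\big).\tag{2}$$
In the orthonormal systems $(o_1,u')$ and $(o_2,v')$, the last bracket is a combination of covariances with coefficient matrix
$$A=\begin{pmatrix}\alpha\beta-\theta&\alpha\beta'\\ \alpha'\beta&\alpha'\beta'\end{pmatrix}.$$
Let $s_1,s_2$ be the singular values of $A$. Applying (1) to each pair of singular vectors bounds the bracket by $\frac g2(s_1+s_2)$.

We have $|\det A|=\theta\alpha'\beta'$ and $\alpha'\beta'\le1-z$. Hence
$$\begin{aligned}(s_1+s_2)^2&=\|A\|_F^2+2|\det A|=1-2\theta z+\theta^2+2\theta\alpha'\beta'\\&\le3\theta^2-4\theta z=4(\theta-z)^2-(\theta-2z)^2.\end{aligned}$$
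Since $z\le1<\theta$, this gives $s_1+s_2\le2(\theta-z)$. So (2) is nonpositive. ∎

### 3.2 Choice of the parameters

Let $\gamma=1/(2\theta)=1/(1+\sqrt3)>0.366$. The probability $J_e$ depends only on the parameters of earlier elements, so we can choose the $b_e$ one at a time.

**Theorem 3.3.** *Let $\mathcal A_1,\mathcal A_2$ be arbitrary $c_1$- and $c_2$-selectable OCRSs for $\mathcal F_1,\mathcal F_2$, for the same vector $x$ and fixed order. The coupled policy with*
$$b_e=\gamma c_1c_2/J_e$$
*is well defined and is a $\gamma c_1c_2$-selectable OCRS for $\mathcal F_1\cap\mathcal F_2$. It is order-oblivious if both schemes are.*

*Proof.* We prove the following invariant.

> $(\ast)$ If $b_fJ_f\le\gamma c_1c_2$ for all $f$ before $e$, then the histories before $e$ have correlation at most $\rho:=\sqrt{c_1c_2}/2$, and $J_e\ge c_1c_2/2$.

Initially the histories are independent. Suppose that their correlation is at most $\rho$ before $e$. Since $\rho\le g_e/2$, Lemma 3.2 gives $J_e\ge c_1c_2/2$. If also $b_eJ_e\le\gamma c_1c_2$, the same lemma gives
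$$b_e\lambda_e\le\frac{\theta\gamma c_1c_2}{g_e}\le\frac{\sqrt{c_1c_2}}2=\rho.$$
By Lemma 3.1 the correlation is still at most $\rho$ after $e$. This proves $(\ast)$.

The stated parameters therefore satisfy $b_e\le2\gamma<1$. Every active element is accepted with probability $b_eJ_e=\gamma c_1c_2$. If the schemes are order-oblivious, computing $J_e$ requires only the order up to $e$. ∎

**Corollary 3.4.** *Fix a known order. If $(\mathcal F_j,P_j)$ has ex-ante ratio $\alpha_j$ for $j=1,2$, then $(\mathcal F_1\cap\mathcal F_2,P_1\cap P_2)$ has ex-ante ratio, and hence prophet ratio, $(1+\sqrt3)\alpha_1\alpha_2$.*

*Proof.* For each $x\in P_1\cap P_2$, Lemma 2.1 gives two schemes, which Theorem 3.3 combines. Now apply Lemma 2.1 in the other direction. ∎

### 3.3 Computing the parameters

Assume that we can start fresh copies of the schemes. A *call* asks a copy whether it is open to the next element and then gives it an input bit.

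**Theorem 3.5.** *In the setting of Theorem 3.3, given $x,c_1,c_2$, selectability $c_1c_2/3$ is attained with $O(n^2\log(2n)/(c_1c_2))$ calls.*

*Proof.* When $e$ arrives, simulate the coupled policy $O(\log(2n)/(c_1c_2))$ times on the preceding elements. Use fresh tapes, simulated activations, and the parameters already chosen. Let $\hat J_e$ be the fraction of runs in which both schemes are open to $e$. Set $b_e=\min\{1,\,0.35\,c_1c_2/\hat J_e\}$.

Call the estimate good if $|\hat J_e-J_e|\le0.02J_e$. A good estimate gives $b_eJ_e\le(0.35/0.98)c_1c_2<\gamma c_1c_2$. So while all earlier estimates are good, $(\ast)$ gives $J_e\ge c_1c_2/2$. By a Chernoff bound, the next estimate then fails with probability at most $1/(100n)$.

Thus all estimates are good with probability at least $0.99$. In that case every $b_e$ is below $1$, and $b_eJ_e\ge(0.35/1.02)c_1c_2$. The simulations are independent of the activations and coins of the real run, and $0.99\cdot0.35/1.02>1/3$. ∎

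### 3.4 Many constraints

Iterating Theorem 3.3 over $k$ constraints loses a factor exponential in $k$ beyond the product. We now reduce this loss to a polynomial, in a more general arrival model.

Elements arrive in disjoint batches $E_1,E_2,\dots$, in a fixed order. At most one element of each batch is active, element $f$ with probability $x_f$, and batches are independent. This is the random-element model of [MMZ26]. It covers a buyer who proposes one of several items, and singleton batches give the previous model. A scheme is open to $f$ if it would accept $f$ were $f$ the active element of its batch.

Let $\nu_t$ be the law of the outcome of batch $t$, on $E_t\cup\{\text{none}\}$. Fix $b\in(0,1/2)$. If batch $t$ has an active element, let $Z_t$ be that element with probability $b$. In all other cases let $Z_t=\bot$. Put $\pi_t=\Pr[Z_t=\bot]\ge1-b$.

We run each scheme on the common signal $Z$, with its own independent randomness. Consider one $c$-selectable scheme. For each $f$ in its ground set, add to its tape a coin with success probability $c/\Pr[\text{open to }f]$. Let $O_f=1$ if the scheme is open to $f$ and this coin succeeds, so $\mathbf E[O_f]=c$. The scheme treats elements outside its ground set as "none", and for these we set $O_f=0$.

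Writing $\delta_f$ for a point mass, we draw the scheme's input $X_t$ from
$$\begin{cases}\nu_t+O_f(\delta_f-\nu_t)&\text{if }Z_t=f,\\[2pt] \nu_t-\dfrac b{\pi_t}\displaystyle\sum_{f\in E_t}x_fO_f(\delta_f-\nu_t)&\text{if }Z_t=\bot.\end{cases}\tag{3}$$
These are probability distributions because $b\le\pi_t$. Their average over $Z_t$ is $\nu_t$, so the scheme has its usual distribution. If $Z_t=f$ and $O_f=1$, the scheme receives and accepts $f$.

**Lemma 3.6.** *Let $\eta=bc/(1-2b)$. Every square-integrable function $\varphi$ of the scheme's history after batch $t$ satisfies*
$$\mathrm{Var}\,\mathbf E[\varphi\mid Z_{\le t}]\le\eta\,\mathrm{Var}\,\varphi.$$

*Proof.* We use induction on $t$; the case $t=0$ is trivial. Write $\varphi=\varphi(H,X_t)$, where $H$ is the earlier history. Let $m(H)$ be the $\nu_t$-average of $\varphi(H,\cdot)$, and let $d_f=\varphi(H,f)-m(H)$. Then
$$\mathrm{Var}\,\varphi\ge\mathrm{Var}\,m+\sum_fx_f\mathbf E[d_f^2].\tag{4}$$

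Put $D_f=\mathbf E[O_fd_f\mid Z_{<t}]$. By (3), the difference $\mathbf E[\varphi\mid Z_{\le t}]-\mathbf E[m\mid Z_{<t}]$ equals $D_f$ when $Z_t=f$. It equals $-(b/\pi_t)\sum_fx_fD_f$ when $Z_t=\bot$. Given $Z_{<t}$, it has mean zero and second moment
$$b\sum_fx_fD_f^2+\frac{b^2}{\pi_t}\Big(\sum_fx_fD_f\Big)^2\le\frac b{1-b}\sum_fx_fD_f^2,$$
where we used $\sum_fx_f\le1$. Cauchy–Schwarz and the induction hypothesis for $O_fd_f$ give
$$\mathbf E[D_f^2]=(\mathbf E[O_fd_f])^2+\mathrm{Var}\,D_f\le(c+\eta)\,\mathbf E[d_f^2].$$
Since $b(c+\eta)/(1-b)=\eta$, the induction hypothesis for $m$ and (4) complete the proof. ∎

**Theorem 3.7.** *In the batch model with a fixed order, let each constraint $\mathcal F_j$ on a ground set $E^j\subseteq E$ have a $c_j$-selectable OCRS for $x$. Suppose that every element lies in at most $k\ge1$ of the sets $E^j$. Then there is an OCRS satisfying all the constraints that accepts each active $e$ with probability at least*
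$$\frac1{28k^{3/2}}\prod_{j:\,e\in E^j}c_j.$$
*It is order-oblivious if the given schemes are.*

*Proof.* Take $b=1/(14k^{3/2})$. Accept $e\in E_t$ if $Z_t=e$ and $O_e^j=1$ for every $j$ with $e\in E^j$. The output satisfies all the constraints, and the reduction uses no knowledge of the future order.

Given the signal, the schemes are independent. So an active $e$ is accepted with probability
$$b\cdot\prod_jc_j\cdot\mathbf E\Big[\prod_j(1+\xi_j)\Big],\qquad\text{where }1+\xi_j=\mathbf E[O_e^j\mid Z_{<t}]/c_j.$$
Here $j$ ranges over at most $k$ indices. Each $\xi_j$ has mean zero, and Lemma 3.6 gives $\mathbf E[\xi_j^2]\le b/(1-2b)\le1/(12k^{3/2})$.

Let $Q=\sum_j\xi_j^2$. We claim that
$$\prod_j(1+\xi_j)\ge1+\sum_j\xi_j-6\sqrt k\,Q.$$
If $Q\le1/4$, this follows from $\ln(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$ and from $\mathrm e^y\ge1+y$. If $Q>1/4$, then $1<4Q$ and $\sum_j\xi_j\le\sqrt{kQ}\le2\sqrt k\,Q$. The right side is then negative, while the left side is nonnegative.

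Taking expectations gives $\mathbf E[\prod_j(1+\xi_j)]\ge1/2$. ∎

### 3.5 Offline schemes

An offline scheme can base its decision on the whole input, so the argument of Section 3.1 does not apply. Sharing elements more rarely still works.

**Theorem 3.8.** *For independent activations, any $c_1$- and $c_2$-selectable offline schemes for the same $x$ give an offline scheme for the intersection with selectability $c_1c_2/(44\Lambda)$, where $\Lambda=\ln(\mathrm e/(c_1c_2))$.*

*Proof.* Let $b=1/(16\Lambda)$ and $p=1-8b\ge1/2$. Share each element independently with probability $b$, and give the schemes independent simulated bits elsewhere. Output the shared elements that both schemes select.

Let $X,Y$ be the two input vectors. We first show that all nonnegative functions $f,g$ satisfy
$$\mathbf E[f(X)g(Y)]\ge(\mathbf E[f^p])^{1/p}(\mathbf E[g^p])^{1/p}.\tag{5}$$
It suffices to treat one coordinate. For more coordinates, condition on the last pair, apply induction to the others, and apply the one-coordinate case to the resulting functions.

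Let $D(y)=1+p(y-1)-y^p\ge0$. Integrating $D''(y)=p(1-p)y^{p-2}$ shows that, for $u\in[0,1]$ and $w\ge0$,
$$D(1-u)+D(1+w)\ge\frac{p(1-p)}2\Big(u^2+\frac{w^2}{1+w}\Big)\ge2b\,uw.$$
The last step uses $u^2+w^2/(1+w)\ge uw$. For $w\le3$ this follows from AM–GM. For $w>3$ the difference is at least $(1-u)(w-1-u)\ge0$.

Thus $D(f)+D(g)\ge-2b(f-1)(g-1)$ pointwise. Inequality (5) is trivial if either function has mean zero, so normalize $\mathbf E[f]=\mathbf E[g]=1$. Then
$$\mathbf E[f(X)g(Y)]=1+b\,\mathbf E[(f(X)-1)(g(X)-1)]\ge\tfrac12(\mathbf E[f^p]+\mathbf E[g^p]).$$
Both moments are at most $1$, so AM–GM gives (5).

Now condition on $e$ being shared and active. Let $f,g\in[0,1]$ be the two probabilities of selecting $e$, as functions of the other inputs. Then $\mathbf E[f^p]\ge c_1$ and $\mathbf E[g^p]\ge c_2$. By (5) and $1/p\le1+16b$, the selectability is at least $b(c_1c_2)^{1+16b}\ge bc_1c_2/\mathrm e$. ∎

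## 4 Lower Bounds

### 4.1 The prophet benchmark

Fix $\varepsilon\in(0,1]$ and a large integer $m$. The ground set is a grid with $m$ rows and $m^m$ columns, so $n=m^{m+1}$. A *line* is a row or a column. Put $K=\lceil48\varepsilon^{-2}\ln(4m/\varepsilon)\rceil$, and define
$$\mathcal M=\{S:\ S\text{ has at most one element in each row}\},$$
$$\mathcal F=\{S:\ |S|\le K\text{ or }S\text{ lies in one line}\}.$$
The partition matroid $\mathcal M$ has prophet ratio $2$, with one static threshold per row [SC84].

**The constraint $\mathcal F$ is easy.** Take arbitrary independent values, not all identically zero, and any fixed order. Let $\tau>0$ solve
$$K\tau=\sum_e\mathbf E[v_e-\tau]^+.$$
Consider the policy that accepts every value above $\tau$ whenever this is feasible. Let $q$ be the probability that at least $K$ values exceed $\tau$.

The revenue, which counts $\tau$ for each accepted element, is at least $qK\tau$. An element above the threshold is accepted whenever fewer than $K$ others are above it. That event is independent of its value and has probability at least $1-q$. So the surplus is at least $(1-q)K\tau$, and the policy earns at least $K\tau$.

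Let $\mu_\ell$ be the expected total value of line $\ell$. Threshold $0$ on that line and $\infty$ elsewhere earns $\mu_\ell$. Hence static thresholds can earn
$$A=\max\{K\tau,\ \max_\ell\mu_\ell\}.$$

To bound the prophet, let $y_e=\min\{v_e,\tau\}$, $Y_\ell=\sum_{e\in\ell}y_e$ and $t=(1+\varepsilon/2)A$. Every $S\in\mathcal F$ satisfies
$$v(S)\le\sum_e[v_e-\tau]^++t+\sum_\ell[Y_\ell-t]^+.\tag{6}$$
Moreover, $[Y_\ell-t]^+\le\sum_{e\in\ell}y_e\,\mathbb I[Y_\ell-y_e>t-\tau]$. By independence,
$$\mathbf E[Y_\ell-t]^+\le\mu_\ell\Pr[Y_\ell>t-\tau].$$
The summands of $Y_\ell$ are at most $\tau\le A/K\le\varepsilon A/4$, and its mean is at most $A$. A Chernoff bound gives
$$\Pr[Y_\ell>t-\tau]\le\Pr[Y_\ell>(1+\varepsilon/4)A]\le\mathrm e^{-\varepsilon^2K/48}\le\frac\varepsilon{4m}.$$
The columns and the rows have the same total mean, so $\sum_\ell\mu_\ell\le2mA$. Taking expectations in (6) yields
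$$\mathrm{opt}\le A+(1+\varepsilon/2)A+\varepsilon A/2=(2+\varepsilon)A.$$

**The intersection is hard.** Let each value be $1$ with probability $1/m$ and $0$ otherwise. Columns belong to $\mathcal M\cap\mathcal F$. Some column consists entirely of ones with probability at least $1-1/\mathrm e$, so $\mathrm{opt}\ge(1-1/\mathrm e)m$.

Once an online algorithm holds $K+1$ elements, they lie in one column, and so must all its later choices. The unseen elements of that column have expected total value at most $1$. The algorithm therefore earns at most $K+2$. Since $m=\Theta(\log n/\log\log n)$ and $K=O_\varepsilon(\log\log n)$, we obtain the following.

**Theorem 4.1.** *For every $\varepsilon\in(0,1]$ and infinitely many $n$, there are a partition matroid $\mathcal M$ and a constraint $\mathcal F$ on $n$ elements with these properties.*

1. *For all independent value distributions and all fixed orders, static thresholds attain prophet ratios $2$ on $\mathcal M$ and $2+\varepsilon$ on $\mathcal F$.*
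2. *For some i.i.d. values, every online algorithm on $\mathcal M\cap\mathcal F$ has ratio $\Omega_\varepsilon(\log n/(\log\log n)^2)$ in every fixed order.*

### 4.2 Contention resolution

**The product cannot be exceeded.** Take an $a_1\times a_2$ array of cells with $m$ elements in each cell, and let $x_e=1/(a_1a_2)$. Let $\mathcal F_1$ consist of the sets within one row of cells, and $\mathcal F_2$ of the sets within one column. Committing to a random row or column gives $c_j=1/a_j$.

A set in the intersection lies in one cell. The variances of the cells' active counts sum to at most $m$, so the largest count has mean at most $m/(a_1a_2)+\sqrt m$. The expected total count is $m$. Hence even an offline scheme has selectability at most $c_1c_2+m^{-1/2}$.

**Offline schemes lose an unbounded factor.** Take $N$ groups of $N$ elements, with $x_e=1/N$. Let $\mathcal F_1$ consist of the sets within one group, and let $\mathcal F_2$ allow one element per group.

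The largest of $N$ independent $\mathrm{Bin}(N,1/N)$ variables has mean $\Theta(\log N/\log\log N)$. By symmetry, keeping a random fullest group gives $c_1=\Theta(\log N/(N\log\log N))$. Keeping a random active element of each group gives $c_2\ge1-1/\mathrm e$. The intersection allows only one element, so its selectability is at most $1/N$.

**Online schemes cannot always reach the product.** Let $L=4032$. The butterfly graph has nodes $(\ell,w)$, with $1\le\ell\le L$ and $w\in\{0,1\}^L$. The node $(\ell,w)$ is a parent of $(\ell+1,w')$ if $w$ and $w'$ agree outside coordinate $\ell$. Directed paths between given endpoints are unique, and the two parents of a node have disjoint sets of ancestors.

The ground set consists of the nodes of $m$ disjoint copies, where $m\to\infty$. Nodes arrive layer by layer, and $x_e=1/2$. Call a set *supported* if each of its nodes outside layer $1$ has a parent in the set. We use two constraints:

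- $\mathcal F_1$ consists of the subsets of supported sets of size at most $B=mL/2+m^{2/3}$.
- $\mathcal F_2$ consists of the sets containing no directed path on $64$ nodes.

*A scheme for $\mathcal F_1$.* In each copy, be open to one uniformly random node of layer $1$, and then to all children of accepted nodes. A node of layer $\ell$ has $2^{\ell-1}$ ancestors in layer $1$. It is therefore open with probability $2^{\ell-1}\cdot2^{-L}\cdot2^{-(\ell-1)}=2^{-L}$.

Each copy contributes $L/2$ accepted nodes in expectation. Stop accepting when the budget $B$ is exhausted. The copies are independent and of bounded size, so Chebyshev's inequality, applied to the other copies, gives $c_1=(1-o(1))2^{-L}$.

*A scheme for $\mathcal F_2$.* The *depth* of an arriving node is one plus the largest depth of an accepted parent, or $1$ if it has none. Close each node on the top $1/256$-quantile of its depth distribution, breaking ties with a private coin. This gives $c_2=255/256$.

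The outcomes at the two parents of a node are independent. By induction on $d$, a node is accepted with depth at least $d$ with probability at most $h_d$, where
$$h_1=\tfrac12,\qquad h_{d+1}=\big[h_d-\tfrac12h_d^2-\tfrac1{512}\big]^+.$$
While the sequence is positive, $1/h_{d+1}\ge1/h_d+1/2$, so $h_{32}\le1/16$. Each further step subtracts at least $1/512$ until zero is reached. Hence $h_{64}=0$, and the scheme is feasible.

*The intersection.* Take any $c$-selectable OCRS for $\mathcal F_1\cap\mathcal F_2$. By discarding accepted nodes with independent coins, we may assume that each node belongs to its output $S$ with probability exactly $c/2$. Thus $\mathbf E|S|=c\,2^LmL/2$.

Call a node of $S$ a *source* if it has no parent in $S$, and let $U$ be the number of sources. Every node of $S$ is reached from a source along an active path with at most $63$ nodes. Being a source is independent of later activations. At each distance $i$, a source has at most $2^i$ descendants, and the path to each is active with probability $2^{-i}$. Hence $\mathbf E|S|\le63\,\mathbf E[U]$.

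Let $W\supseteq S$ be supported, with $|W|\le B$, and let $S_1$ be the part of $S$ in layer $1$. Each source outside layer $1$ has a parent in $W\setminus S$, and each node has at most two children. So $|W|\ge|S|+(U-|S_1|)/2$. Since $\mathbf E|S_1|=\mathbf E|S|/L$,
$$B\ge\Big(1+\frac1{126}-\frac1{2L}\Big)\mathbf E|S|=\frac{129}{128}\,\mathbf E|S|.$$
It follows that $c/(c_1c_2)\le\frac{128}{129}\cdot\frac{256}{255}+o(1)$, which is below $0.997$ for large $m$.

The three constructions give our final theorem.

**Theorem 4.2.** *Each of the following holds for some pair of constraints with a common activation vector.*

1. *For any positive integers $a_1,a_2$ and any $\varepsilon>0$, the constraints have OCRSs with $c_j=1/a_j$, and no scheme for the intersection has selectability above $c_1c_2+\varepsilon$.*
2. *For arbitrarily large $\Lambda=\ln(\mathrm e/(c_1c_2))$, the constraints have $c_1$- and $c_2$-selectable offline schemes, and every scheme for the intersection has selectability $O(c_1c_2\log\Lambda/\Lambda)$.*
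3. *For some fixed order, the constraints have $c_1$- and $c_2$-selectable OCRSs, and every OCRS for the intersection has selectability below $0.997\,c_1c_2$.*

*In particular, the best universal constant in Theorem 3.3 lies between $0.366$ and $0.997$.*
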